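# NONSMOOTH SQUEEZE THEOREMS OF HIGHER ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_1\ge\dots\ge f_m$ be functions of class $C^{k-1,1}$ near a point of $\mathbf R^n$, with the same derivatives there up to order $k-1$. We ask whether one can select a generalized $k$th derivative of each function, in Clarke's sense, so that the selected forms are ordered in the same way. For $k=1$ this is the known nonsmooth squeeze theorem. We prove that such a selection always exists if and only if $k\le2$, or $n=1$, or $n=2$ and $k$ is even. In every other case there is a counterexample with at most three functions. In particular, ordered $C^{1,1}$ functions that agree at a point have ordered generalized Hessians there.

**Key words.** squeeze theorem, generalized Hessian, Clarke generalized Jacobian, Gaussian smoothing, Chebyshev system, trigonometric interpolation

**AMS subject classifications.** 49J52, 26B05, 42A15

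## 1. Introduction

Locally Lipschitz functions $f_1\ge\dots\ge f_m$ on $\mathbf R^n$ that agree at the origin share a Clarke subgradient:
$$\partial f_1(0)\cap\dots\cap\partial f_m(0)\ne\emptyset .$$
Lewis and Lucchetti [8, Theorem 4.2] proved this squeeze theorem for three functions, and Borwein and Fitzpatrick [3] extended it to any number.

For smooth functions, this is the first in an infinite list of elementary facts. If ordered functions have the same derivatives up to order $k-1$ at a point, then their Taylor terms of degree $k$ are ordered too. (For odd $k$, ordered forms are equal.) Which of these facts survive the loss of one degree of smoothness?

To make the question precise, suppose the $f_i$ have Lipschitz derivatives of order $k-1$ and a common Taylor polynomial of that degree at $0$. Clarke's generalized Jacobian gives compact convex sets $\partial^kf_i(0)$ of forms of degree $k$. We look for
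$$P_i\in\partial^kf_i(0)\quad\text{with}\quad P_1\ge P_2\ge\dots\ge P_m .$$
We prove that such forms exist for all such chains exactly when
$$k\le2,\qquad\text{or}\qquad n=1,\qquad\text{or}\qquad n=2\ \text{ and $k$ is even}.$$

The case $k=2$ says that ordered $C^{1,1}$ functions with $f_1(0)=f_m(0)$ have generalized Hessians $A_1\succeq\dots\succeq A_m$ at $0$. We deduce it from an approximate version for merely continuous functions, which also yields the first-order theorem. The planar case rests on a mean value theorem of independent interest: the trigonometric polynomial of degree at most $N$ that interpolates a smooth periodic function at $2N+1$ points is a convex combination of the function's osculating trigonometric polynomials of that degree.

The closest earlier results beyond first order compare two functions. The necessary optimality conditions of Hiriart-Urruty, Strodiot, and Nguyen [7] and of Luc [9] provide a generalized derivative that is nonnegative in one prescribed direction. For $k=m=2$, ordered Hessians follow from Jensen's lemma [6, Appendix]. For two smooth, even, homogeneous functions in the plane, the conclusion follows from a theorem of Thorbergsson and Umehara on supporting osculating polynomials [14, Theorem 1.1].

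These results cannot be iterated. Applied to $f\ge h$ and to $h\ge g$, they produce two different derivatives of $h$, and we need a single one. Nor can one pass to smooth supporting functions: Barbet, Daniilidis, and Soravia [2] showed that a $C^{1,1}$ function need not have a touching $C^2$ minorant whose Hessian lies in its generalized Hessian. We know of no earlier treatment of three or more functions when $k\ge2$.

## 2. Notation and preliminary results

Throughout, $n,k\ge1$ and $m\ge2$, "smooth" means $C^\infty$, and $B$ is the closed unit ball of the space at hand. Let $H_k$ be the space of real forms of degree $k$ on $\mathbf R^n$, with a fixed Euclidean norm and the pointwise order.

A function $f$ is $C^{k-1,1}$ if it is $C^{k-1}$ and $D^{k-1}f$ is locally Lipschitz. Wherever $D^{k-1}f$ is differentiable, hence almost everywhere, define $T_xf\in H_k$ by
$$(T_xf)(v)=\frac1{k!}D^kf(x)[v,\dots,v].$$
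Following [5, section 2.6], put
$$\partial^kf(0)\stackrel{\rm def}{=}\operatorname{conv}\{\lim T_{x_r}f:\ x_r\to0\}.$$
This set is nonempty, convex, and compact, and for each $\delta>0$,
$$T_xf\in\partial^kf(0)+\delta B\quad\text{for almost all $x$ near }0.\tag{2.1}$$
For $k=1$ it is the Clarke subdifferential. For $k=2$ it consists of the forms $\frac12\langle Av,v\rangle$ with $A$ in the generalized Hessian of [7].

Linear functionals $\ell$ on $H_k$ correspond to homogeneous differential operators $L$ of order $k$ with constant real coefficients, through
$$Lf(x)=\ell(T_xf).$$
In particular $LP=\ell(P)$ for $P\in H_k$.

A *squeeze of order $k$* is a chain $f_1\ge\dots\ge f_m$ of $C^{k-1,1}$ functions near $0$ having the same Taylor polynomial of degree $k-1$ at $0$. When $k\le2$, the last condition amounts to $f_1(0)=f_m(0)$. An *ordered selection* consists of forms $P_i\in\partial^kf_i(0)$ with $P_1\ge\dots\ge P_m$.

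Let $S_k$ be the space of functions on $\mathbf R^n$ that are positively homogeneous of degree $k$ and smooth away from $0$. Every $F\in S_k$ is $C^{k-1,1}$, and $D^{k-1}F$ is differentiable at $0$ only if $F$ is a form. Thus
$$\partial^kF(0)=\operatorname{conv}\{T_xF:\ \|x\|=1\}.\tag{2.2}$$
Our first proposition reduces the problem to these functions.

**PROPOSITION 2.1.** *Let $f_1\ge\dots\ge f_m$ be a squeeze of order $k$, and let $\varepsilon>0$. There are functions $F_1\ge\dots\ge F_m$ in $S_k$, even if $k$ is even, such that*
$$\partial^kF_i(0)\subset\partial^kf_i(0)+\varepsilon B\quad\text{for all }i.$$

*Proof.* Subtract the common Taylor polynomial, and write $K_i=\partial^kf_i(0)$. On any fixed ball, the functions $f_i^t(x)=e^{kt}f_i(e^{-t}x)$ are defined and bounded in $C^{k-1,1}$ for large $t$. By the Arzelà–Ascoli theorem, the averages
$$A_i^\tau=\frac1\tau\int_\tau^{2\tau}f_i^t\,dt$$
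converge locally uniformly, along some sequence $\tau\to\infty$, to $C^{k-1,1}$ functions $G_1\ge\dots\ge G_m$. For fixed $s$ and $x$ we have $e^{ks}A_i^\tau(e^{-s}x)-A_i^\tau(x)=O(1/\tau)$. Hence $G_i$ is positively homogeneous of degree $k$.

Fix a functional $\ell$, a ball, and $\delta>0$. Since $T_xf_i^t=T_{e^{-t}x}f_i$, (2.1) gives $Lf_i^t\le\max_{K_i}\ell+\delta$ almost everywhere on the ball, for all large $t$. As an inequality between distributions, this passes to averages and limits. Letting $\delta\to0$ and using countably many $\ell$, we obtain $T_xG_i\in K_i$ almost everywhere. If $k$ is even, these properties are preserved when we replace $G_i(x)$ by $\frac12(G_i(x)+G_i(-x))$.

For $n=1$, take $F_i=G_i$. For $n\ge2$, set
$$F_i(x)=\int_{SO(n)}G_i(Ux)\,\varphi(U)\,dU,$$
where $\varphi$ is a smooth probability density supported near the identity. These functions are ordered, and they belong to $S_k$ because $SO(n)$ acts transitively on the sphere. The form $T_xF_i$ is an average of forms $P\circ U$ with $P\in K_i$ and $U\in\operatorname{supp}\varphi$. It therefore lies in $K_i+\varepsilon B$ if that support is small enough. □

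By compactness, a squeeze theorem of order $k$ thus needs to be proved only for chains in $S_k$, and only for even ones when $k$ is even. We shall check it in the following dual form.

**PROPOSITION 2.2.** *Let $C$ be a closed convex cone in a Euclidean space, let $C^*$ be the cone of linear functionals nonnegative on $C$, and let $K_1,\dots,K_m$ be nonempty convex sets. Suppose*
$$\sum_{i=1}^m\ \sup_{K_i}\,(\ell_i-\ell_{i-1})\ge0\tag{2.3}$$
*whenever $\ell_1,\dots,\ell_{m-1}\in C^*$ and $\ell_0=\ell_m=0$. Then for each $\varepsilon>0$ there are $a_i\in K_i$ with*
$$a_i-a_{i+1}\in C+\varepsilon B\quad\text{for all }i<m.$$
*If the $K_i$ are compact, one may take $\varepsilon=0$, and it suffices to check (2.3) on a dense subset of $C^*$.*

*Proof.* If the conclusion fails, the origin lies outside the closure of the convex set
$$\{(a_i-a_{i+1}-c_i)_{i<m}:\ a_i\in K_i,\ c_i\in C\}.$$
So there are functionals $\ell_i$ and $\delta>0$ with $\sum_{i<m}\ell_i(a_i-a_{i+1}-c_i)\le-\delta$ on this set. This forces $\ell_i\in C^*$. Taking $c_i=0$ and summing by parts contradicts (2.3). The last assertion follows from compactness and the continuity of the support functions of the $K_i$. □

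## 3. Squeeze theorems of first and second order

The idea of this section is that a Hessian is a first derivative with respect to the covariance of a Gaussian. This is the device behind Slepian's comparison inequality [13].

Let $\gamma_{u,X}$ be the Gaussian density with mean $u$ and covariance $X\succ0$, and put
$$\Omega_\varepsilon=\{(u,X):\ \|u\|\le\varepsilon,\ 0\prec X\preceq\varepsilon I\}.$$
An *$\varepsilon$-smoothing* of $f$ is a function $g(x)=\int f(x+z)\rho(z)\,dz$, where $\rho$ is a finite convex combination of densities $\gamma_{u,X}$ with $(u,X)\in\Omega_\varepsilon$.

**THEOREM 3.1.** *Let $f_1\ge\dots\ge f_m$ be continuous functions on $\mathbf R^n$ of at most polynomial growth, with $f_1(0)=f_m(0)$. For every $\varepsilon>0$ there are $\varepsilon$-smoothings $g_i$ of $f_i$ such that, for all $i<m$,*
$$\|\nabla g_i(0)-\nabla g_{i+1}(0)\|\le\varepsilon,\qquad\nabla^2g_i(0)\succeq\nabla^2g_{i+1}(0)-\varepsilon I .$$

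*Proof.* We work in the space of pairs $(u,X)$ with $X$ symmetric, using the trace inner product on matrices. Define $\Phi_i(u,X)=\int f_i\,\gamma_{u,X}$. The heat equation for $\gamma_{u,X}$ gives
$$\nabla\Phi_i(u,X)=\big(\nabla g(0),\tfrac12\nabla^2g(0)\big),\quad\text{where }g(x)=\int f_i(x+z)\gamma_{u,X}(z)\,dz .$$
So $K_i=\operatorname{conv}\nabla\Phi_i(\Omega_\varepsilon)$ consists of the pairs $(\nabla g(0),\frac12\nabla^2g(0))$, where $g$ ranges over the $\varepsilon$-smoothings of $f_i$.

Let $C=\{(0,X):X\succeq0\}$, so that $C^*=\{(u,X):X\succeq0\}$. Take $\ell_0,\dots,\ell_m$ as in Proposition 2.2. Fix $s>0$ so small that the points $b_i=s\ell_i+(0,\eta I)$ lie in the convex set $\Omega_\varepsilon$ for all $\eta\in(0,\varepsilon/2]$. By the mean value theorem and the inequalities $\Phi_i\ge\Phi_{i+1}$,
$$s\sum_{i=1}^m\sup_{K_i}(\ell_i-\ell_{i-1})\ \ge\ \sum_{i=1}^m\big(\Phi_i(b_i)-\Phi_i(b_{i-1})\big)\ \ge\ \Phi_m(0,\eta I)-\Phi_1(0,\eta I).$$
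As $\eta\to0$, the right side tends to $f_m(0)-f_1(0)=0$. Thus (2.3) holds, and Proposition 2.2, applied with $\varepsilon/2$, gives the result. □

**THEOREM 3.2.** *Every squeeze of order $1$ or $2$ on $\mathbf R^n$ has an ordered selection. In particular, if $f_1\ge\dots\ge f_m$ are $C^{1,1}$ near $0$ and $f_1(0)=f_m(0)$, their generalized Hessians at $0$ contain matrices*
$$A_1\succeq A_2\succeq\dots\succeq A_m .$$

*Proof.* By Proposition 2.1 we may assume $f_i\in S_k$. Every smoothing $g_i$ of $f_i$ then satisfies
$$T_0g_i=\int T_zf_i\,\rho(z)\,dz\in\partial^kf_i(0),$$
by (2.2). Apply Theorem 3.1 and take a cluster point as $\varepsilon\to0$. □

## 4. Squeeze theorems on the line and in the plane

The line presents no difficulty.

**THEOREM 4.1.** *Every squeeze on $\mathbf R$, of any order, has an ordered selection.*

*Proof.* Assume $f_i\in S_k$. If $k$ is even, take $P_i(v)=f_i(1)v^k$. If $k$ is odd, then $\partial^kf_i(0)=\{cv^k:c\in I_i\}$, where $I_i$ is the interval with endpoints $f_i(1)$ and $-f_i(-1)$. The first endpoint is nonincreasing in $i$ and the second is nondecreasing. So any two of the intervals meet, and hence all of them do. □

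For the rest of this section, $n=2$ and $k$ is even. We identify an even function $F\in S_k$ with the smooth function $\theta\mapsto F(\cos\theta,\sin\theta)$ on $\Gamma=\mathbf R/\pi\mathbf Z$. Zeros are counted on $\Gamma$, with multiplicity. A function *changes sign $r$ times* in an interval if it has strictly alternating signs at some $r+1$ increasing points of that interval.

Call a $(k+1)$-dimensional space $N\subset C^\infty(\Gamma)$ *regular* if no nonzero element has a zero of multiplicity greater than $k$. Call it *Chebyshev* if every nonzero element has at most $k$ zeros. The space $H_k$ is Chebyshev.

We shall use the principle that a Chebyshev space stays Chebyshev when deformed through regular spaces. This is known in the language of convex curves [1], [11], and the next proposition, its main step, is essentially Sherman's theorem on simple zeros [12]. We include a proof, based on the following theorem of Pólya [10]: if $u_1,\dots,u_{k+1}$ are smooth on an interval and none of the Wronskians $W(u_1,\dots,u_j)$, $1\le j\le k+1$, vanishes anywhere on it, then a nontrivial linear combination has at most $k$ zeros there.

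**PROPOSITION 4.1.** *Suppose $N$ is regular and no element of $N$ changes sign $k+1$ times in an interval of length less than $\pi$. Then $N$ is Chebyshev.*

*Proof.* We start with a scaling observation. Let $b(s)=\sum_{e\le j}b_es^e$ be monic of degree $j$, with $j$ simple real roots. For each $e$ with $b_e\neq0$, let $w_e$ be a smooth function with leading term $(\theta-c)^e$ at $c$. Put
$$G_\eta=\sum_e b_e\,\eta^{\,j-e}w_e .\tag{4.1}$$
As $\eta\searrow0$, we have $G_\eta\to w_j$ and $\eta^{-j}G_\eta(c+\eta s)\to b(s)$. So for small $\eta$, the function $G_\eta$ changes sign $j$ times within distance $O(\eta)$ of $c$.

By regularity, the derivatives of orders $0,\dots,k$ of an element of $N$ can be prescribed at any one point. Fix $a\in\mathbf R$, and let $N_j$ be the $j$-dimensional subspace of elements vanishing at $a$ with multiplicity at least $k+1-j$. Fix $c\in(a,a+\pi)$. We claim that, for each $j\ge1$, no nonzero element of $N_j$ vanishes at $c$ with multiplicity $j$ or more.

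This holds for $j=k+1$. Suppose it holds for $j+1$ and fails for $j$. By elimination, $N_j$ has a basis whose elements vanish at $c$ with distinct multiplicities. These multiplicities are at most $j$, and one of them equals $j$. They therefore form the set $\{0,\dots,j\}\setminus\{d\}$ for some $d<j$.

Translate a monic polynomial of degree $j$ with $j$ simple real roots so that its $d$th derivative vanishes at $0$. Then $b_d=0$, and (4.1) yields $G\in N_j$ changing sign $j$ times near $c$. This $G$ vanishes at $a$ with some multiplicity $e$, where $k+1-j\le e\le k$. Apply (4.1) again, at $a$, with a multiple of $G$ as the top function. We obtain an arbitrarily small perturbation of $G$ in $N$ that also changes sign $e$ times arbitrarily near $a$. It changes sign at least $k+1$ times in an interval of length less than $\pi$, a contradiction.

The claim says that a basis adapted to $N_1\subset\dots\subset N_{k+1}$ satisfies Pólya's hypothesis on $(a,a+\pi)$. Given a nonzero element of $N$, choose $a$ where it does not vanish. Pólya's theorem then shows that it has at most $k$ zeros on $\Gamma$. □

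We can now prove the mean value theorem announced in the introduction.

**THEOREM 4.2.** *Let $n=2$, let $k$ be even, and let $F\in S_k$ be even. If $P\in H_k$ and $F-P$ has at least $k+1$ zeros on $\Gamma$, then $P\in\partial^kF(0)$.*

*Proof.* Subtracting $P$, we may assume $P=0$. Suppose $0\notin\partial^kF(0)$. By separation there is a functional $\ell$ whose operator satisfies $LF>0$ away from the origin. Choose $Q\in H_k$ with $\ell(Q)>0$, and for $t\in[0,1]$ put
$$F_t=(1-t)Q+tF,\qquad N(t)=\ker\ell+\mathbf RF_t .$$
Since $LF_t>0$, the space $N(t)$ has dimension $k+1$.

It is also regular. Indeed, suppose $G=R+cF_t$, with $R\in\ker\ell$, has a zero of multiplicity greater than $k$. By homogeneity, $T_xG=0$ at the corresponding unit vector $x$. Then $cLF_t(x)=LG(x)=0$, so $c=0$, and hence $R=0$.

Let $J$ be the set of $t$ for which $N(t)$ is Chebyshev. It contains $0$, because $N(0)=H_k$. It is closed by Proposition 4.1, because sign changes persist under small perturbations.

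Its complement in $[0,1]$ is closed as well. Suppose $t_r\to t$ and $R_r+c_rF_{t_r}$ has at least $k+1$ zeros, where $R_r\in\ker\ell$ and $\|R_r\|+|c_r|=1$. Pass to a subsequence along which the coefficients and $k+1$ of the zeros converge. The functions converge with all their derivatives to a nonzero element of $N(t)$. By Rolle's theorem, this limit has at least $k+1$ zeros.

Thus $J=[0,1]$. So $F$, a nonzero element of $N(1)$, has at most $k$ zeros, contrary to the hypothesis. □

The *osculating trigonometric polynomial of degree $N$* of a function $u$ at a point is the trigonometric polynomial of degree at most $N$ that has the same derivatives as $u$ there up to order $2N$.

**COROLLARY 4.1.** *Let $u$ be smooth and $2\pi$-periodic, and let $N\ge1$. Any trigonometric polynomial of degree at most $N$ that interpolates $u$ at $2N+1$ points of $[0,2\pi)$, counted with multiplicity, is a convex combination of osculating trigonometric polynomials of degree $N$ of $u$.*

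*Proof.* Take $k=2N$ and $F=r^ku(2\theta)$ in polar coordinates. On $\Gamma$, the space $H_k$ consists of the trigonometric polynomials of degree at most $N$ in $2\theta$. For a unit vector $x$, the $k$th derivatives of $F-T_xF$ vanish at $x$, and by Euler's identity so do all the lower ones. Hence $T_xF$ is the osculating polynomial. Now use Theorem 4.2 and (2.2). □

**THEOREM 4.3.** *Every squeeze of even order on $\mathbf R^2$ has an ordered selection.*

*Proof.* Assume the $f_i$ are even and belong to $S_k$. We apply Proposition 2.2 with $K_i=\partial^kf_i(0)$ and with $C$ the cone of nonnegative forms. The interior of $C^*$ is dense in $C^*$, and its elements are positive on $C\setminus\{0\}$.

We first recall the maximum entropy representation of such a functional $\ell$ (compare [4]). The convex function $p\mapsto\int_\Gamma e^p-\ell(p)$ on $H_k$ tends to $+\infty$ along every ray from $0$. Indeed, the first term dominates if $p$ is positive somewhere, and otherwise $\ell(p)<0$. So this function has a minimizer $p$, and differentiating there gives
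$$\ell(P)=\int_\Gamma P\,e^p\quad\text{for all }P\in H_k.$$

Given $\ell_1,\dots,\ell_{m-1}\in\operatorname{int}C^*$, represent them in this way by densities $w_i=e^{p_i}$, and put $w_0=w_m=0$. We claim that
$$\max_{K_i}\,(\ell_i-\ell_{i-1})\ \ge\ \int_\Gamma f_i\,(w_i-w_{i-1}).\tag{4.2}$$

We may assume $\sigma=w_i-w_{i-1}$ is not identically zero. Either $\sigma$ has constant sign, or it has the sign of the nonzero form $p_i-p_{i-1}$. So it changes sign at an even number $2j\le k$ of points $a_1,\dots,a_{2j}$ of $\Gamma$. Choose another point $b$, and choose the sign of the form
$$q(\theta)=\pm\sin^{k-2j}(\theta-b)\prod_{r=1}^{2j}\sin(\theta-a_r)$$
so that $q\sigma\ge0$.

Let $P_0\in H_k$ interpolate $f_i$ at the $k$ zeros of $q$, with multiplicity. Then $\psi=(f_i-P_0)/q$ extends smoothly to $\Gamma$. The form $P=P_0+(\max\psi)\,q$ satisfies
$$P-f_i=(\max\psi-\psi)\,q .$$
This function has at least $k+1$ zeros, so $P\in K_i$ by Theorem 4.2. Moreover $(P-f_i)\sigma\ge0$, which proves (4.2).

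Summing (4.2) over $i$ gives
$$\sum_{i=1}^m\max_{K_i}(\ell_i-\ell_{i-1})\ \ge\ \sum_{i=1}^{m-1}\int_\Gamma(f_i-f_{i+1})\,w_i\ \ge\ 0,$$
which is (2.3). □

## 5. The remaining cases

At odd orders above one, two functions in the plane already give a counterexample.

**EXAMPLE 5.1.** Let $k\ge3$ be odd, write $\zeta=x+iy=re^{i\theta}$, and consider the squeeze $F\ge0$, where
$$F=|\zeta|^k-\operatorname{Re}\zeta^k .$$
The operator $L=\partial_\zeta^k+\partial_{\bar\zeta}^k$ has real coefficients. Writing $|\zeta|^k=\zeta^{k/2}\bar\zeta^{k/2}$ locally, we find
$$LF=2c\cos k\theta-k!,\qquad c=\prod_{s=0}^{k-1}\Big(\frac k2-s\Big).$$
In increasing order, the absolute values of the factors of $c$ are $\frac12,\frac12,\frac32,\dots,\frac k2$, and the $s$th of them is at most $s/2$. So $|c|\le k!/2^k$, and $LF<0$ on the unit circle. By (2.2), $0\notin\partial^kF(0)$. Since $0$ is the only nonnegative form of odd degree, there is no ordered selection.

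Even orders require a third variable. Let $k=2d\ge4$, use coordinates $(x,y,z)$ on $\mathbf R^3$, and put
$$Z=\{1,\dots,d\}^2,\qquad L=\partial_x^{d-1}\partial_y^{d-1}(\partial_x^2+\partial_y^2).$$
Say that a function on $\mathbf R^2$ *vanishes doubly* on $Z$ if it and its gradient vanish there. Let $V$ be the space of even $F\in S_k$ for which $F(\cdot,\cdot,1)$ vanishes doubly on $Z$.

**PROPOSITION 5.1.** (i) *Every form $P\in V$ satisfies $LP=0$.*

(ii) *Some $h\in V$ satisfies $Lh>0$ on the unit sphere.*

*Proof.* (i) Take the divided difference of $P(x,y,1)$ in $y$ at the nodes $1,\dots,d$. The result is a polynomial in $x$ of degree at most $d+1$, whose coefficient of $x^{d+1}$ is the coefficient of $x^{d+1}y^{d-1}$ in $P$. It has $d$ double zeros, and $2d>d+1$, so it vanishes. By symmetry the coefficient of $x^{d-1}y^{d+1}$ in $P$ is also zero. Hence $LP=0$.

(ii) Suppose not. Then $\{LF:F\in V\}$, a subspace of the continuous functions on the sphere, misses the open cone of positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on the sphere with
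$$\int LF\,d\nu=0\quad\text{for all }F\in V.\tag{5.1}$$
Fix a form $Q\in H_k$ with $LQ=1$.

*Step 1: $\nu$ gives no mass to the equator $\{z=0\}$.* Let $\chi$ be smooth and even, supported in $[-1,1]$, and equal to $1$ near $0$. With $\rho=(x^2+y^2)^{1/2}$, put
$$F_\delta=Q\cdot\chi\big(z/(\delta\rho)\big),$$
extended by zero on the $z$-axis. For small $\delta>0$ we have $F_\delta\in V$, and $\rho\ge\frac12$ on the part of the sphere in its support.

For fixed $z\neq0$, the cutoff is a translate of $s\mapsto\chi(e^{-s})$ evaluated at $s=\log\rho$. Its derivatives in $x$ and $y$ are therefore bounded on the sphere, uniformly in $\delta$. Since $L$ does not involve $\partial_z$, the functions $LF_\delta$ are uniformly bounded there. They equal $1$ on the equator and tend to $0$ elsewhere as $\delta\to0$. The assertion follows from (5.1) by dominated convergence.

We may thus push $\nu$ forward by $(x,y,z)\mapsto(x/z,y/z)$ to a probability measure $\mu$ on $\mathbf R^2$. If $\psi$ is smooth, has compact support, and vanishes doubly on $Z$, then $z^k\psi(x/z,y/z)$, extended by zero, belongs to $V$. So (5.1) gives
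$$\int L\psi\,d\mu=0.\tag{5.2}$$
In particular the distribution $L\mu$ is supported in $Z$.

*Step 2: $\mu$ has compact support.* Let $u=\mu*\varphi$, where $\varphi\ge0$ is smooth, supported in the unit disc, and positive at $0$. Then $u$ is smooth, nonnegative, and integrable, and all its derivatives tend to $0$ at infinity. Also $Lu=0$ outside the square $[0,d+1]^2$.

Put $w=\Delta u$ and consider the half-plane $x>d+1$, where $\partial_y^{d-1}\partial_x^{d-1}w=0$. On each vertical line, $\partial_x^{d-1}w$ is a polynomial tending to $0$ at infinity, so it vanishes. On each horizontal half-line, $w$ is then a polynomial tending to $0$, so it vanishes too. The same argument applies to the other three half-planes outside the square.

Thus $u$ is harmonic outside the square. Its mean over a large circle of radius $r$ about $0$ has the form $\alpha+\beta\log r$, and integrability forces $\alpha=\beta=0$. As $u\ge0$, it vanishes outside a disc, and so does $\mu$.

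*Step 3.* By Step 2, (5.2) holds for every smooth $\psi$ vanishing doubly on $Z$. Complex Hermite interpolation provides a polynomial $g$ such that $\operatorname{Re}g(x+iy)$ has the same values and gradients on $Z$ as $Q(x,y,1)$. Take
$$\psi(x,y)=Q(x,y,1)-\operatorname{Re}g(x+iy).$$
Since $\operatorname{Re}g$ is harmonic, $L\psi=1$, which contradicts (5.2). □

**EXAMPLE 5.2.** Take $h$ from Proposition 5.1, and let
$$p=\prod_{a=1}^d(x-az)^2+\prod_{b=1}^d(y-bz)^2 .$$
This form vanishes only on the lines through the points $(a,b,1)$ with $(a,b)\in Z$. Near such a point, $p(x,y,1)$ is at least a positive multiple of $(x-a)^2+(y-b)^2$, while $|h(x,y,1)|$ is at most a multiple of that quantity. By compactness and homogeneity there is a constant $c$ with
$$cp\ \ge\ h\ \ge\ -cp .$$
This is a squeeze of order $k$. An ordered selection would give $P\in\partial^kh(0)$ with $|P|\le cp$. Such a form belongs to $V$, so $LP=0$. But $L$ is positive on $\partial^kh(0)$, by (2.2). Hence there is no ordered selection.

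We collect the results.

**THEOREM 5.1.** *For integers $n,k\ge1$, the following are equivalent.*

(a) *Every squeeze of order $k$ on $\mathbf R^n$ has an ordered selection.*

(b) *Every such squeeze with at most three functions has an ordered selection.*

(c) *$k\le2$, or $n=1$, or $n=2$ and $k$ is even.*

*Proof.* Theorems 3.2, 4.1, and 4.3 show that (c) implies (a), and clearly (a) implies (b). If (c) fails, then either $k\ge3$ is odd and $n\ge2$, or $k\ge4$ is even and $n\ge3$. Regard the functions of Example 5.1 or 5.2, respectively, as functions on $\mathbf R^n$ that do not depend on the extra variables. Their generalized derivatives are unchanged, so (b) fails. □

## 6. Final remarks

For two $C^{1,1}$ functions, Jensen's lemma provides ordered matrices that are limits of Hessians, with no convex combinations. For three functions the convex hull in Theorem 3.2 cannot be dropped, even when the outer two are quadratic. This parallels the first-order observation in [8, Example 5.1].

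**EXAMPLE 6.1.** In the plane, consider the squeeze $r^2\ge r^2\cos4\theta\ge-r^2$. In the polar orthonormal frame, the Hessian of the middle function is
$$\begin{pmatrix}2\cos4\theta&-4\sin4\theta\\-4\sin4\theta&-14\cos4\theta\end{pmatrix}.$$
Its second column has length at least $4$. So no limit of these Hessians lies between $-2I$ and $2I$.

Theorem 5.1 leaves two related matters open.

*Question 1.* Let $k\ge4$ be even and $n\ge3$. Does every squeeze of just two functions have an ordered selection? Equivalently, if $f\ge0$ is $C^{k-1,1}$ and $f(x)=O(\|x\|^k)$, must $\partial^kf(0)$ contain a nonnegative form?

*Question 2.* The function $h$ in Proposition 5.1 comes from a separation argument. Is there a simple explicit one when $k=4$?

## REFERENCES

[1] S. S. ANISOV, *Convex curves in $\mathbf{RP}^n$*, Proc. Steklov Inst. Math., 221 (1998), pp. 3–39.

[2] L. BARBET, A. DANIILIDIS, AND P. SORAVIA, *Generalized Hessians of $C^{1,1}$-functions and second-order viscosity subjets*, SIAM J. Optim., 20 (2010), pp. 3040–3058.

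[3] J. M. BORWEIN AND S. P. FITZPATRICK, *Duality inequalities and sandwiched functions*, Nonlinear Anal., 46 (2001), pp. 365–380.

[4] J. M. BORWEIN AND A. S. LEWIS, *Duality relationships for entropy-like minimization problems*, SIAM J. Control Optim., 29 (1991), pp. 325–338.

[5] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] M. G. CRANDALL, H. ISHII, AND P.-L. LIONS, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., 27 (1992), pp. 1–67.

[7] J.-B. HIRIART-URRUTY, J.-J. STRODIOT, AND V. H. NGUYEN, *Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data*, Appl. Math. Optim., 11 (1984), pp. 43–56.

[8] A. S. LEWIS AND R. E. LUCCHETTI, *Nonsmooth duality, sandwich, and squeeze theorems*, SIAM J. Control Optim., 38 (2000), pp. 613–626.

[9] D. T. LUC, *Taylor's formula for $C^{k,1}$ functions*, SIAM J. Optim., 5 (1995), pp. 659–669.

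[10] G. PÓLYA, *On the mean-value theorem corresponding to a given linear homogeneous differential equation*, Trans. Amer. Math. Soc., 24 (1922), pp. 312–324.

[11] M. Z. SHAPIRO, *Topology of the space of nondegenerate curves*, Russian Acad. Sci. Izv. Math., 43 (1994), pp. 291–310.

[12] T. L. SHERMAN, *Conjugate points and simple zeros for ordinary linear differential equations*, Trans. Amer. Math. Soc., 146 (1969), pp. 397–411.

[13] D. SLEPIAN, *The one-sided barrier problem for Gaussian noise*, Bell System Tech. J., 41 (1962), pp. 463–501.

[14] G. THORBERGSSON AND M. UMEHARA, *A global theory of flexes of periodic functions*, Nagoya Math. J., 173 (2004), pp. 85–138.
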